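\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\boxtimes}
\newcommand{\mc}{\mathsf{mc}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{A Sharp Product Theorem for Multicuts in Node-Capacitated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks formed by attaching $k$ source-sink pairs to an undirected graph with unit node capacities. Blasiak showed that linear codes on such networks, and the multicut lower bounds that some of them certify, compose under the strong product, with a loss that depends on the number of nodes attached to terminals. We remove this loss for codes. For multicuts we determine exactly how much a given network is guaranteed to contribute to every product: the answer is the value of a linear program over brambles. This value is within a factor $O(\sqrt{k\log k})$ of the minimum multicut in every such network, although the multicommodity flow can be off by a factor close to $k$. We also construct networks in which the factor is $\Omega(\sqrt k)$.
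\end{abstract}

\section{Introduction}

A multicut of a network with $k$ source-sink pairs is a set of nodes or edges whose removal separates each source from its own sink. The standard lower bound on its size is the maximum multicommodity flow. In directed networks the flow is always within a factor $k$ of the minimum multicut, and Saks et al.~\cite{Saks} showed that this factor cannot be improved. For bounds in terms of the number of nodes, see \cite{CK,BS}.

The example of Saks et al.\ is a strong product of $k$ paths, so it is natural to ask how multicuts behave in products. Bollob\'as et al.~\cite{BKLO} found the exact answer for the analogous problem on the discrete torus, and Alon and Feldheim~\cite{AF} gave another proof. The strongest result we know for general factors is due to Blasiak~\cite{Blasiak}. She considers undirected graphs with unit node capacities, in which each source and each sink is attached by directed edges to a set of nodes. We work in this model throughout, and call such a network an \emph{instance}.

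Let $N_1,N_2$ be instances on $n_1,n_2$ nodes. Let $S(N_2)$ and $T(N_2)$ be the sets of nodes of $N_2$ attached to a source and to a sink, respectively. Blasiak's main theorem takes linear codes of rates $p_1,p_2$ that certify multicut lower bounds $\rho_1,\rho_2$. It produces a code for $N_1\p N_2$ whose rate and certified bound are
\begin{equation}\label{eq:old}
n_1p_2+n_2p_1-p_1|T(N_2)| \qquad\text{and}\qquad n_1\rho_2+n_2\rho_1-\rho_1|S(N_2)|.
\end{equation}
These bounds are exact for products of paths, but they weaken as the terminal sets grow. If every node of $N_2$ is attached to a source, the second one is just the trivial bound $n_1\rho_2$. Blasiak asked whether her certifiability condition can be relaxed by strengthening the lemma on cliques that underlies it.

\subsection{Our Contributions}

We show that $|T(N_2)|$ in \eqref{eq:old} can always be replaced by $p_2$. The corresponding statement for cuts is false. If $N$ is the $5$-cycle with one pair for each edge, the multicuts of $N$ and of $N\p N$ are the vertex covers. Their minimum sizes are $3$ and $20$, and $20<5\cdot3+5\cdot3-3\cdot3$. The following theorem identifies the right quantity and bounds its distance from the minimum multicut $\mc(N)$.

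\begin{thm}\label{thm:intro}
Let $N$ be an instance with $n$ nodes and $k\ge1$ pairs, and let $b(N)$ be the value of the linear program in Definition~\ref{def:cert}.
\begin{enumerate}
\item The inequality
\[
\mc(N'\p N)\ \ge\ n'\rho+n\,\mc(N')-\rho\,\mc(N')
\]
holds for all instances $N'$, where $n'$ is the number of nodes of $N'$, if and only if $\rho\le b(N)$.
\item The value $b(N)$ is at least the maximum multicommodity flow, and
$b(N)\le\mc(N)\le O(\sqrt{k\log 2k})\,b(N)$.
\item For each $k\ge130$ some instance with $k$ pairs has $\mc(N)\ge \frac{\sqrt k}{23}\,b(N)>0$.
\end{enumerate}
\end{thm}

Thus every instance satisfies a product theorem, with no assumption on its codes or terminal sets, and the worst-case loss is determined up to a factor $O(\sqrt{\log k})$. Our main theorem (Theorem~\ref{thm:main}) implies both bounds in \eqref{eq:old}. It gives the exact multicut of a product when every factor but one is chordal or has no flow-cut gap (Corollary~\ref{cor:exact}). It also decides when the coding rate equals the multicut in a product of nondegenerate single-pair instances (Corollary~\ref{cor:single}). The proof of part~2 yields a lower bound on $\mc(N)$, with the same approximation guarantee, that is computable in time $2^{O(k)}\mathrm{poly}(n)$.

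Several ideas come from earlier work. We replace Blasiak's cliques by the brambles of Seymour and Thomas~\cite{ST}, which have also been used to bound the treewidth of products~\cite{KOY,Kaul}. Part~1 is modeled on the theorem of Rosenfeld~\cite{Rosenfeld} and Hales~\cite{Hales} on independent sets in strong products, and its converse adapts their construction. In part~2 we round a labeling relaxation of the kind used in \cite{KT,CM}. The rounding uses a variant of the spherical cubes of Kindler et al.~\cite{KORW}. Because we delete nodes, we must keep a whole neighborhood in one cell, rather than a single pair of points.

\section{Preliminaries}

The first two definitions are those of \cite{Blasiak}, in lighter notation.

\begin{definition}
An \emph{instance} $N$ consists of an undirected graph $G=(V,E)$ on $n\ge1$ nodes and $k\ge0$ pairs $(S_i,T_i)$ of subsets of $V$. Source $i$ has an edge to each node of $S_i$, and sink $i$ has an edge from each node of $T_i$. We put $S(N)=\bigcup_iS_i$ and $T(N)=\bigcup_iT_i$.
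\end{definition}

Write $u\simeq v$ if the nodes $u$ and $v$ are equal or adjacent.

\begin{definition}
The \emph{strong product} $N_1\p N_2$ has node set $V_1\times V_2$, with $(u,v)\simeq(u',v')$ if and only if $u\simeq u'$ and $v\simeq v'$. It has a pair $(S\times V_2,T\times V_2)$ for each pair $(S,T)$ of $N_1$, and a pair $(V_1\times S,V_1\times T)$ for each pair $(S,T)$ of $N_2$.
\end{definition}

\begin{definition}
A set $A\subseteq V$ is \emph{free} if there is no $i$ for which a component of $G[A]$ meets both $S_i$ and $T_i$. A \emph{multicut} is the complement of a free set. A \emph{piece} is a nonempty connected free set.
\end{definition}

We write $\alpha(N)=n-\mc(N)$ for the largest size of a free set, and $F(N)$ for the maximum total fractional flow. A product of free sets is free, since a path in the product projects to a walk in each factor.

\begin{definition}
Sets $U,U'\subseteq V$ \emph{touch} if $u\simeq u'$ for some $u\in U$ and $u'\in U'$. A \emph{bramble} is a family of nonempty connected sets that pairwise touch. For a bramble $\B$ and $M\subseteq V$, let $\chi_\B(M)$ be $1$ if $M$ meets every member of $\B$, and $0$ otherwise.
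\end{definition}

To give a node an integer capacity $c\ge1$, we replace it by a clique of $c$ \emph{twins} with the same neighbors and terminals. A maximal free set contains all or none of the twins of a node. We write $N^{(t)}$ for the instance in which every node of $N$ has been given capacity $t$. Note that $N_1^{(s)}\p N_2^{(t)}=(N_1\p N_2)^{(st)}$.

\section{Codes and Cuts}

In a \emph{code} of block length $t$, the nodes of $N^{(t)}$ are ordered, and each emits one symbol from a fixed finite alphabet. That symbol is a function of the symbols of its earlier neighbors and the messages of the sources attached to it. Each sink must recover the message of its source, without error, from the nodes attached to it. The rate is the total number of message symbols divided by $t$, and $R(N)$ is the supremum of all rates. For linear codes of block length one we use the following matrix form.

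\begin{definition}\label{def:code}
A \emph{linear code of rate $p$} over a finite field $\F$ consists of an ordering of $V$, a pair $i(j)$ for each message $j\in[p]$, and matrices $L\in\F^{n\times p}$, $P\in\F^{n\times n}$, $D\in\F^{p\times n}$ such that:
\begin{enumerate}
\item $P[v,v]=1$, and for $u\ne v$ we have $P[v,u]=0$ unless $u$ is an earlier neighbor of $v$;
\item $(PL)[v,j]=0$ unless $v\in S_{i(j)}$;
\item $DL=I$, and $D[j,v]=0$ unless $v\in T_{i(j)}$.
\end{enumerate}
\end{definition}

A code that is decodable with rate $p$ in the sense of \cite{Blasiak} takes this form after we set its fixed messages to zero and rescale. The third condition gives $p\le|T(N)|$. A family of $p$ disjoint source-sink paths is a linear code over any field. The columns of $L$ indicate the paths, $P$ subtracts from each node its predecessor (if it has one), and $D$ reads the last node of each path.

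Our certificates for cuts do not refer to a code.

\begin{definition}\label{def:cert}
A \emph{$(\rho,\sigma)$-certificate} for $N$ assigns weights $z_\B\ge0$ to the brambles of $G$ so that $\sum_\B z_\B=n-\sigma$ and
\begin{equation}\label{eq:cert}
|M|\ \ge\ \rho+\sum_\B z_\B\,\chi_\B(M)\qquad\text{for every multicut }M.
\end{equation}
We let $b(N)$ be the largest $\rho$ for which $N$ has a $(\rho,\rho)$-certificate.
\end{definition}

Any certificate shows that $\mc(N)\ge\rho$. The zero weights form an $(\mc(N),n)$-certificate.

\begin{obs}\label{obs:old}
If $N$ has a $\rho$-certifiable code in the sense of \cite{Blasiak}, then it has a $(\rho,|S(N)|)$-certificate.
\end{obs}

\begin{IEEEproof}
Such a code has a coding matrix $L$ whose rows indexed by any multicut have rank at least $\rho$. It also has row vectors $a_v$, $v\in V$, that form a nonsingular triangular matrix. Each $a_v$ is supported on a clique $K(v)$, and $a_vL=0$ when $v\notin S(N)$. For each $v\notin S(N)$, put weight $1$ on the bramble of singletons of $K(v)$. Given a multicut $M$, the vectors $a_v$ with $v\notin S(N)$ and $K(v)\subseteq M$ are independent linear relations among the rows of $L$ indexed by $M$. The rank-nullity theorem gives \eqref{eq:cert}.
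\end{IEEEproof}

A \emph{packing} assigns weights $y_U\ge0$ to the pieces so that the pieces in any bramble have total weight at most $1$. Its \emph{value} is $\sum_U|U|\,y_U$.

\begin{obs}\label{obs:dual}
The maximum value of a packing is $n-b(N)$.
\end{obs}

\begin{IEEEproof}
Put $A=V\setminus M$. When $\sum z_\B=n-\rho$, inequality \eqref{eq:cert} says that the brambles having a member inside $A$ weigh at least $|A|$ in total. A bramble has members inside at most one component of $A$, so it suffices to require this when $A$ is a piece. Hence $n-b(N)$ is the minimum of $\sum z_\B$ under these constraints. The dual program maximizes $\sum|U|y_U$ subject to the following: for each $\B$, the pieces that contain a member of $\B$ weigh at most $1$. These pieces form a bramble, and they include every piece in $\B$. So the dual solutions are exactly the packings.
\end{IEEEproof}

We will also use a smaller linear program. For vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\vee,\wedge$ are the coordinatewise maximum and minimum.

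\begin{definition}
A \emph{labeling} gives each node $v$ a nonnegative vector $x_v$, indexed by $\ell\in\{0,1\}^k$, such that:
\begin{enumerate}
\item $x_v$ is supported on $\{\ell:\ell_i=0\}$ if $v\in S_i$, and on $\{\ell:\ell_i=1\}$ if $v\in T_i$;
\item $\|x_u\vee x_v\|\le1$ whenever $u\simeq v$.
\end{enumerate}
Put $d_v=1-\|x_v\|$. We let $\lambda(N)$ be the minimum of $\sum_vd_v$ over all labelings.
\end{definition}

Given a labeling, let $d(u,v)$ be the least sum of $d_w$ over the nodes $w$ of a walk from $u$ to $v$, including its ends. In particular $d(v,v)=d_v$.

\begin{obs}\label{obs:chain}
Every labeling satisfies
\begin{equation}\label{eq:overlap}
\|x_u\wedge x_v\|\ge1-d(u,v).
\end{equation}
Moreover, $F(N)\le\lambda(N)\le b(N)\le\mc(N)$.
\end{obs}

\begin{IEEEproof}
If $w\simeq w'$, then $\|(x_w-x_{w'})^+\|=\|x_w\vee x_{w'}\|-\|x_{w'}\|\le d_{w'}$. Summing along a walk gives $\|(x_u-x_v)^+\|\le d(u,v)-d_u$, which is \eqref{eq:overlap}. For $u\in S_i$ and $v\in T_i$ it follows that $d(u,v)\ge1$. Thus $d$ is a fractional multicut, and $F(N)\le\lambda(N)$.

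Now take an optimal packing $y$. Give a piece $U$ the label $\ell$ in which $\ell_i=1$ exactly when $U$ meets $T_i$. Let $x_v(\ell)$ be the weight of the pieces with label $\ell$ that contain $v$. If $u\simeq v$, the pieces containing $u$ or $v$ form a bramble, so $x$ is a labeling. By Observation~\ref{obs:dual} it has $\sum_vd_v=b(N)$.
\end{IEEEproof}

\section{Preserving Codes and Certificates in Products}

\begin{thm}\label{thm:main}
Let $N_1$ and $N_2$ be instances on $n_1$ and $n_2$ nodes.
\begin{enumerate}
\item If they have linear codes of rates $p_1$ and $p_2$ over $\F$, then $N_1\p N_2$ has a linear code over $\F$ of rate $n_1p_2+n_2p_1-p_1p_2$.
\item If they have a $(\rho_1,\sigma_1)$-certificate and a $(\rho_2,\sigma_2)$-certificate, then $N_1\p N_2$ has a $(\rho,\sigma)$-certificate with
\[
\rho=n_1\rho_2+n_2\rho_1-\rho_1\sigma_2,\qquad \sigma=n_1\sigma_2+n_2\sigma_1-\sigma_1\sigma_2.
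\]
\item We have $\alpha(N_1\p N_2)\le\alpha(N_1)\,(n_2-b(N_2))$. For every $N_2$, equality holds for some $N_1$ with $\alpha(N_1)\ge1$.
\item We have $n_1n_2-b(N_1\p N_2)=(n_1-b(N_1))(n_2-b(N_2))$.
\end{enumerate}
\end{thm}

Parts 1 and 2 imply \eqref{eq:old}, by $p_2\le|T(N_2)|$ and Observation~\ref{obs:old}. Part~3 is the first part of Theorem~\ref{thm:intro}, written in terms of free sets. We give two applications and then turn to the proof.

\begin{cor}\label{cor:exact}
Let $N=N_1\p\cdots\p N_m$. Both $\mc(N)$ and $R(N)$ are at least $\prod_jn_j-\prod_j(n_j-F(N_j))$. If all but at most one of the factors satisfy $b(N_j)=\mc(N_j)$, then
\[
\mc(N)=\prod_jn_j-\prod_j\bigl(n_j-\mc(N_j)\bigr).
\]
A factor satisfies $b(N_j)=\mc(N_j)$ if $F(N_j)=\mc(N_j)$, or if its graph is chordal.
\end{cor}

\begin{IEEEproof}
The lower bounds on $\mc(N)$ follow from part~3 and Observation~\ref{obs:chain}. A product of maximum free sets gives the matching upper bound in the displayed formula. For a suitable $t$, a rational optimal flow in $N_j$ gives $tF(N_j)$ disjoint paths in $N_j^{(t)}$. Applying part~1 to these instances gives the bound on $R(N)$.

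If $F(N_j)=\mc(N_j)$, the last claim follows from Observation~\ref{obs:chain}. For the chordal case, recall that chordal graphs are exactly the intersection graphs of subtrees of a tree~\cite{Gavril}. The subtrees representing the nodes of a piece have a subtree as their union, and two pieces touch exactly when these unions intersect. So the graph of the touching relation on pieces is chordal, and hence perfect. In a perfect graph, the clique and nonnegativity inequalities define the convex hull of the independent sets~\cite{Chvatal}. Some optimal packing is therefore the indicator of a family of pairwise non-touching pieces. Their union is free, so $n_j-b(N_j)\le\alpha(N_j)$.
\end{IEEEproof}

Blasiak proves $R=\mc$ for powers of an instance that has $r$ disjoint paths and $|S(N)|=|T(N)|=r$. For single-pair factors we can say exactly how much of this hypothesis is needed.

\begin{cor}\label{cor:single}
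Let $N=N_1\p\cdots\p N_m$, where $N_j$ has a single pair $(S_j,T_j)$ and minimum cut $r_j$, with $0<r_j<n_j$. Then $R(N)\ge\mc(N)=\prod_jn_j-\prod_j(n_j-r_j)$. Equality $R(N)=\mc(N)$ holds if and only if at most one factor has $\min(|S_j|,|T_j|)>r_j$.
\end{cor}

This corollary uses the code built in part~1, so we prove it at the end of the section. Part~2 rests on the next lemma, which extends Blasiak's lemma from cliques to brambles. For $M\subseteq V_1\times V_2$ and a bramble $\B_2$ of $G_2$, put
\[
M_u=\{v:(u,v)\in M\},\qquad M(\B_2)=\{u\in V_1:\chi_{\B_2}(M_u)=1\}.
\]
For a bramble $\B_1$ of $G_1$, let $\B_1*\B_2$ consist of all sets $\bigcup_{u\in U}\{u\}\times W_u$ with $U\in\B_1$ and every $W_u\in\B_2$.

\begin{lemma}\label{lem:lift}
If $M$ is a multicut of $N_1\p N_2$, then $M(\B_2)$ is a multicut of $N_1$. The family $\B_1*\B_2$ is a bramble, and $\chi_{\B_1}(M(\B_2))\ge\chi_{\B_1*\B_2}(M)$.
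\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]

\noindent\textbf{The product code.}
We use Blasiak's encoding on a different space of messages. Let the two codes have matrices $L_1,P_1,D_1$ and $L_2,P_2,D_2$. The messages are matrices
\[
Y_1\in\F^{p_1\times n_2}\ \text{ with }\ Y_1D_2^T=0,\qquad Y_2\in\F^{n_1\times p_2}.
\]
Row $j$ of $Y_1$ belongs to the source of message $j$ of the first code, and column $j$ of $Y_2$ belongs to the source of message $j$ of the second. The constraint acts on each row of $Y_1$ separately and leaves it $n_2-p_2$ free symbols. So there are $p_1(n_2-p_2)+n_1p_2$ independent message symbols. Order the nodes lexicographically, and let $(u,v)$ emit the $(u,v)$ entry of
\[
X=L_1Y_1+Y_2L_2^T.
\]

To see that this entry can be computed locally, write
\[
P_1XP_2^T=(P_1L_1)Y_1P_2^T+P_1Y_2(P_2L_2)^T.
\]
The $(u,v)$ entry on the left is $X[u,v]$ plus a combination of symbols of earlier neighbors. On the right it involves only messages of sources attached to $(u,v)$.

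Since $D_1L_1=I$ and $L_2^TD_2^T=I$, we have
\[
XD_2^T=Y_2,\qquad D_1X\,(I-D_2^TL_2^T)=(Y_1+D_1Y_2L_2^T)(I-D_2^TL_2^T)=Y_1.
\]
The sink that wants column $j$ of $Y_2$ can compute column $j$ of $XD_2^T$. The sink that wants row $j$ of $Y_1$ can compute row $j$ of $D_1X$. So every sink decodes.

\smallskip
\noindent\textbf{The product certificate.}
Let $z^1,z^2$ be the two certificates, and let $M$ be a multicut of the product. Each $M_u$ is a multicut of $N_2$. We apply $z^2$ to every $M_u$ and then, using Lemma~\ref{lem:lift}, apply $z^1$ to every $M(\B_2)$:
\begin{align*}
|M|=\sum_u|M_u|&\ge n_1\rho_2+\sum_{\B_2}z^2_{\B_2}|M(\B_2)|\\
&\ge n_1\rho_2+(n_2-\sigma_2)\rho_1+\sum_{\B_1,\B_2}z^1_{\B_1}z^2_{\B_2}\,\chi_{\B_1*\B_2}(M).
\end{align*}
The new weights sum to $(n_1-\sigma_1)(n_2-\sigma_2)=n_1n_2-\sigma$. This proves part~2.

\smallskip
\noindent\textbf{The value $b$ is optimal.}
The inequality in part~3 follows from part~2, with $(\rho_1,\sigma_1)=(\mc(N_1),n_1)$ and $\rho_2=\sigma_2=b(N_2)$.

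For equality, take a rational optimal packing $y$ of $N_2$, with common denominator $q$. If $y=0$, let $N_1$ be a single node with no pairs. Otherwise create $qy_U$ nodes for each piece $U$ of $N_2$, and write $U_u$ for the piece of node $u$. Join $u$ and $u'$ when $U_u$ and $U_{u'}$ do not touch, and add a pair $(\{u\},\{u'\})$ for each edge. This defines $N_1$.

The free sets of $N_1$ are its independent sets. The pieces of an independent set form a bramble, so $1\le\alpha(N_1)\le q$. In the product, the sets $\{u\}\times U_u$ are free and no two of them touch. Their union is therefore free, and its size is $q(n_2-b(N_2))\ge\alpha(N_1)(n_2-b(N_2))$.

\smallskip
\noindent\textbf{The value $n-b$ is multiplicative.}
Part~2 gives ``$\le$'' in part~4. For ``$\ge$'', take optimal packings $y^1,y^2$ and give the piece $U_1\times U_2$ weight $y^1_{U_1}y^2_{U_2}$. A bramble of such pieces projects to a bramble in each factor, so it weighs at most $1$. We obtain a packing of value $(n_1-b(N_1))(n_2-b(N_2))$.
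\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:lift}]
If $u\simeq u'$ and $W,W'\in\B_2$, then $\{u\}\times W$ and $\{u'\}\times W'$ are connected sets that touch. Call $\bigcup_{u\in U}\{u\}\times W_u$, with all $W_u\in\B_2$, a \emph{lift} of $U$. It follows that lifts of connected sets are connected, and that lifts of touching sets touch. Hence $\B_1*\B_2$ is a bramble.

If $U$ avoids $M(\B_2)$, we can choose each $W_u$ disjoint from $M_u$, and obtain a lift of $U$ that avoids $M$. Taking $U\in\B_1$ proves the inequality. Taking $U$ to be a source-sink path of $N_1$ would contradict the assumption that $M$ is a multicut, so $M(\B_2)$ meets every such path.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:single}]
The first claim follows from Menger's theorem and Corollary~\ref{cor:exact}.

Suppose that at most one factor has $\min(|S_j|,|T_j|)>r_j$. We use a standard sequential decoding argument (compare \cite{HKL}). Choose a maximum free set $A_j$ in each factor. Take $A_j=V_j\setminus T_j$ if $|T_j|=r_j$ (type~1), and otherwise take $A_j=V_j\setminus S_j$ if $|S_j|=r_j$ (type~3). For the remaining factor, if there is one, choose $A_j$ arbitrarily (type~2). Let $A=\prod_jA_j$, and consider any code of block length $t$.

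The symbols emitted in a component of $A$ are determined by the $t\cdot\mc(N)$ symbols emitted outside $A$ and the messages of the sources attached to that component. Sinks of type~1 read no node of $A$, so the outside symbols determine their messages. Sources of type~3 are not attached to $A$, and $A$ is free. So a component read by the sink of type~2 is attached only to sources of type~1, and the message of type~2 is determined as well. Now all symbols are determined, and hence so are all messages. The rate is therefore at most $\mc(N)$.

Suppose instead that $\min(|S_j|,|T_j|)>r_j$ for $j=1,2$. In each of these factors choose $r_j$ disjoint paths, each with exactly one node in $S_j$ and exactly one in $T_j$. There are nodes $s_j\in S_j$ and $t_j\in T_j$ on none of the paths. In the product of the two path codes, no other node and no sink uses the symbols of $(s_1,t_2)$ and $(t_1,s_2)$.

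Relax the constraint on $Y_1$ to $Y_1D_2^T=\xi E_{11}$, where $\xi\in\F$ is arbitrary and $E_{11}$ is a matrix unit. This adds one message symbol. Let $(s_1,t_2)$ pass $\xi$ from source~1 to sink~2, and let $(t_1,s_2)$ pass $(D_1Y_2)[1,1]$ from source~2 to sink~1. Sink~2 recovers $Y_2$ from $XD_2^T=\xi L_1E_{11}+Y_2$. Sink~1 learns the other entries of $D_1Y_2$ from $D_1XD_2^T=\xi E_{11}+D_1Y_2$, and then recovers $Y_1=D_1X-D_1Y_2L_2^T$. This linear code has rate $\mc(N_1\p N_2)+1$. Applying part~1 of Theorem~\ref{thm:main} with the remaining factors gives $R(N)\ge\mc(N)+\prod_{j\ge3}(n_j-r_j)>\mc(N)$.
\end{IEEEproof}

\section{Certificates for Arbitrary Instances}

It remains to compare $b(N)$ with $\mc(N)$. When neighborhoods are simple, the rounding of Kleinberg and Tardos~\cite{KT} is enough.

\begin{obs}
If the neighbors of each node can be covered by $\gamma\ge1$ cliques, then $\mc(N)\le\gamma\,b(N)$. In particular $\mc(N)\le2b(N)$ for line graphs, which model undirected graphs with edge capacities.
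\end{obs}

\begin{IEEEproof}
Take an optimal packing $y$ and put $d_v=1-\sum_{U\ni v}y_U$. Give the pieces of positive weight independent exponential arrival times, with rates $y_U$. Keep $v$ if the first piece that touches $\{v\}$ exists and contains $v$. Adjacent kept nodes have the same first piece, so the kept set is free. For a clique $K$ of neighbors of $v$, the pieces meeting $K\cup\{v\}$ form a bramble. So the pieces that touch $\{v\}$ without containing $v$ weigh at most $\gamma d_v$. Hence $v$ is removed with probability at most $\gamma d_v/(1-d_v+\gamma d_v)\le\gamma d_v$.
\end{IEEEproof}

The next two theorems treat general instances. With Observation~\ref{obs:chain}, they complete the proof of Theorem~\ref{thm:intro}. Below, $C$ denotes an absolute constant whose value may change from one occurrence to the next.

\begin{thm}\label{thm:upper}
Every instance with $k\ge1$ pairs satisfies $\mc(N)\le C\sqrt{k\log2k}\;\lambda(N)$.
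\end{thm}

The program defining $\lambda(N)$ has size $2^{O(k)}\mathrm{poly}(n)$, which gives the running time claimed in the introduction.

\begin{thm}\label{thm:lower}
Let $k\ge130$ and $m=\lfloor\sqrt{(k-2)/32}\rfloor$. There is an instance with $k$ pairs such that $\mc(N)\ge n/2$ and $b(N)\le2n/(m+2)$. In particular, $\mc(N)\ge\frac{\sqrt k}{23}\,b(N)$.
\end{thm}

\subsection{Rounding a Labeling}

Put $\beta=2+\ln k$ and $\eps=1/(4\sqrt{k\beta})<1/4$. For a vector $x\ge0$ indexed by $\{0,1\}^k$ with $\|x\|\le1$, let
\[
\bar x=\sum_\ell x(\ell)\,\ell\in[0,1]^k,\qquad K(x)=\{\bar r:\ 0\le r\le x,\ \|r\|\le\eps\}.
\]
A nearby node may add mass to arbitrary labels, but it can remove only mass that $x$ already has. We will compare two nodes through their common part $x_u\wedge x_v$, so that only removals, described by $K(x)$, need to be controlled. Let $\mathbb T=(\mathbb R/2\mathbb Z)^k$ and $Q=[-\frac14,\frac14]^k\subseteq\mathbb T$.

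\begin{lemma}\label{lem:density}
There is a positive continuous probability density $h$ on $\mathbb T$ such that, for every such $x$,
\[
\int_{\mathbb T}\max_{a\in K(x)}h(\xi-a)\,d\xi\le C,\qquad \int_Q\min_{a\in K(x)}h(\xi-a)\,d\xi\ge\frac1C.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Fix an optimal labeling. Remove the nodes with $d_v>\eps$, of which there are at most $\lambda(N)/\eps$. For each remaining node put $K_v=\bar x_v-K(x_v)$. By \eqref{eq:overlap}, if $d(u,v)\le\eps$ then $\overline{x_u\wedge x_v}\in K_u\cap K_v$.

\smallskip
\noindent\textbf{Choosing centers.}
Draw a sequence of independent uniform samples $(\zeta,t)$ from $\mathbb T\times[0,\max h]$. A sample \emph{captures} a point $a$ if $t<h(a-\zeta)$. The \emph{color} of $v$ is the first sample $(\zeta,t)$ that captures some point of $K_v$. Call $v$ a \emph{center} if this sample captures all of $K_v$ and $\bar x_v-\zeta\in Q$. We have the following three properties.
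\begin{enumerate}
\item[(a)] Each remaining node is a center with probability at least an absolute constant $\kappa>0$. Indeed, this probability is the second integral of Lemma~\ref{lem:density} divided by the first.
\item[(b)] Centers $u,v$ with $d(u,v)\le\eps$ have the same color. Indeed, the color of each captures a point of $K_u\cap K_v$, so neither color precedes the other.
\item[(c)] Centers $u,v$ of the same color satisfy $\|\bar x_u-\bar x_v\|_\infty\le\frac12$. This holds modulo $2$, and both vectors lie in $[0,1]^k$.
\end{enumerate}

\smallskip
\noindent\textbf{One round.}
Let $\delta(v)$ be the minimum of $d(u,v)$ over all centers $u$, or $\infty$ if there are none. Choose $\tau$ uniformly from $[0,\eps/2]$, independently of the centers. The round \emph{keeps} a remaining node $v$ if $\delta(v)\le\tau$, and \emph{cuts} it if $\delta(v)-d_v\le\tau<\delta(v)$. So it cuts $v$ with probability at most $2d_v/\eps$. Every center is kept or cut, and so is every remaining neighbor of a kept node.

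We claim that the kept set is free. Assign to each kept node a nearest center. The centers of two adjacent kept nodes are at distance at most $2\tau\le\eps$. By (b), all centers assigned within one component have the same color. By \eqref{eq:overlap}, a center $u$ assigned to a node of $S_i$ has $\bar x_u[i]\le\eps$, and a center $u'$ assigned to a node of $T_i$ has $\bar x_{u'}[i]\ge1-\eps$. Since $1-2\eps>\frac12$, property (c) shows that $u$ and $u'$ have different colors. This proves the claim.

\smallskip
\noindent\textbf{Repetition.}
Run independent rounds on the same graph. Let the fate of each node be decided by the first round that keeps or cuts it. Two adjacent nodes that end up kept are decided in the same round, so the final kept set is free. By (a), node $v$ ends up cut with probability at most $\sum_{j\ge0}(1-\kappa)^j\,2d_v/\eps=2d_v/(\kappa\eps)$. Hence $\mc(N)\le(1+2/\kappa)\lambda(N)/\eps$.
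\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:density}]
Let $\psi(t)=\max(0,1-16t^2)^3$ on $[-1,1]$, extended with period $2$. This function is twice continuously differentiable. Put $w=\psi+k^{-1/4}$, and let $h(\xi)$ be proportional to $\prod_iw(\xi_i)^4$. All expectations below are for $\xi$ with density $h$, so the coordinates are independent.

The integral of $w^4$ over $[-\frac14,\frac14]$ is at least $1/C$, and its integral over the rest of a period is $3/(2k)$. Thus $\Pr[\xi\in Q]\ge(1+C/k)^{-k}\ge1/C$.

Let $\phi=4\ln w$ and $g_i=\phi'(\xi_i)$. Since $k^{-1/4}\le w\le2$, we have
\[
|\phi'|\le C/w\le Ck^{1/4},\qquad |\phi''|\le C/w^2,\qquad \E\,w(\xi_i)^{-2}\le C.
\]
In particular $\E g_i^2\le C$. Also $\E g_i=0$, because $\phi'w^4=(w^4)'$ and $w$ is periodic. For $|s|\le\eps\le k^{-1/4}$ we have $w(t)\le w(t-s)+C\eps\le Cw(t-s)$. As $K(x)\subseteq[0,\eps]^k$, Taylor's theorem gives, for all $a\in K(x)$,
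\begin{equation}\label{eq:taylor}
|\ln h(\xi-a)-\ln h(\xi)|\le W_1+W_2,
\end{equation}
where
\[
W_1=\max_{a'\in K(x)}|\langle g,a'\rangle|,\qquad W_2=C\eps^2\sum_iw(\xi_i)^{-2}.
\]
Since $\eps^2w^{-2}\le1$, we have $\E e^{2W_2}\le(1+C\eps^2)^k\le C$.

To bound $W_1$, note that $\beta\eps|g_i|\le C\sqrt\beta\,k^{-1/4}\le C$. So $\E e^{\pm\beta\eps g_i}\le1+C\beta^2\eps^2$. Because $k\beta^2\eps^2=\beta/16$, it follows that $\E e^{\beta\eps|\langle g,\ell\rangle|}\le2e^{C\beta}$ for each $\ell\in\{0,1\}^k$. If $0\le r\le x$ and $\|r\|\le\eps$, the numbers $r(\ell)/\eps$ sum to at most $1$. Convexity then gives
\[
e^{\beta|\langle g,\bar r\rangle|}\le1+\sum_\ell\frac{r(\ell)}{\eps}e^{\beta\eps|\langle g,\ell\rangle|}\le1+\frac1\eps\sum_\ell x(\ell)e^{\beta\eps|\langle g,\ell\rangle|}.
\]
The right side does not depend on $r$, and $1/\eps\le e^{2\beta}$. Therefore $\E e^{\beta W_1}\le e^{C\beta}$. Since $\beta\ge2$, this implies $\E e^{2W_1}\le C$.

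By the Cauchy--Schwarz inequality, $W=W_1+W_2$ satisfies $\E e^W\le C$. By \eqref{eq:taylor}, the first integral in the lemma is at most $\E e^W$. The second is at least $\E[\mathbf 1_Qe^{-W}]\ge\Pr[\xi\in Q]^2/\E e^W\ge1/C$.
\end{IEEEproof}

\subsection{Instances with a Large Gap}

The construction needs a graph with small cliques in which common neighborhoods expand well. Let $q$ be a prime. The vertices of $H_s$ are the pairs $(a,B)$ in which $a$ is a one-dimensional subspace of $\F_q^s$ and $B$ is a hyperplane not containing $a$. We join $(a,B)$ and $(a',B')$ if $a\subseteq B'$ and $a'\subseteq B$.

\begin{lemma}\label{lem:H}
Every clique of $H_{m+2}$ has at most $m+2$ vertices. The common neighbors of any clique of size $m-1$ induce a copy of $H_3$. If two vertex sets of $H_3$ have no edge from one to the other, then the product of their densities is at most $2/q$.
\end{lemma}

Given a distribution on $m$-tuples, to \emph{resample} position $j$ of a tuple is to redraw that entry from its conditional distribution given the other entries.

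\begin{lemma}\label{lem:scan}
Let $m\ge2$ and $J=32m^2$. There are a positive rational distribution $\nu$ on $\{0,1\}^m$ and positions $j_1,\dots,j_J$ with the following property. If we draw a string from $\nu$ and resample these positions in turn, then with probability at least $\frac12$ we visit both $0^m$ and $1^m$.
\end{lemma}

The last lemma is an inequality of Blakley--Roy type~\cite{BR}.

\begin{lemma}\label{lem:stay}
Let $\mu$ be a distribution on a finite set of $m$-tuples. Draw $v_0$ from $\mu$, and obtain $v_1,\dots,v_J$ by resampling fixed positions $j_1,\dots,j_J$. Then $\Pr[v_0,\dots,v_J\in A]\ge\mu(A)^{J+1}$ for every set $A$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
We have $m\ge2$ and $J=32m^2\le k-2$. Choose a prime $q\ge8J2^k$.

\smallskip
\noindent\textbf{The instance.}
The nodes are the tuples $v=((\omega_1,\ell^1),\dots,(\omega_m,\ell^m))$ in which $\omega_1,\dots,\omega_m$ are pairwise adjacent vertices of $H_{m+2}$ and each $\ell^j$ lies in $\{0,1\}^k$. Two tuples are adjacent if they differ in exactly one position $j$, and their vertices $\omega_j,\omega'_j$ in that position are adjacent in $H_{m+2}$. \emph{Column} $i$ of $v$ is the string $(\ell^1_i,\dots,\ell^m_i)$. We put $v\in S_i$ if this column is $0^m$, and $v\in T_i$ if it is $1^m$.

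Let $\mu$ be the distribution in which $(\omega_1,\dots,\omega_m)$ is a uniform ordered clique and, independently, the $k$ columns are independent samples from $\nu$. Choose $n$ so that every $n\mu(v)$ is an integer, and replace each $v$ by $n\mu(v)$ twins. This is the instance $N$.

\smallskip
\noindent\textbf{The value $b(N)$ is small.}
For $e=(\omega,\ell)$, let $U_e$ be the set of nodes whose tuple has $e$ as an entry. It is free, since it misses $S_i$ when $\ell_i=1$ and misses $T_i$ when $\ell_i=0$. For each $e$, add weight $1/(m+2)$ to each component of $U_e$.

Different components of the same $U_e$ do not touch. If $U_e$ touches $U_{e'}$ and $e\ne e'$, then $e$ and $e'$ occur in equal or adjacent tuples, so $\omega$ and $\omega'$ are adjacent in $H_{m+2}$. By Lemma~\ref{lem:H}, a bramble therefore receives at most $m+2$ contributions, and we have a packing. Each node lies in exactly $m$ of the sets $U_e$, so the value of the packing is $nm/(m+2)$. Observation~\ref{obs:dual} gives $b(N)\le2n/(m+2)$.

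\smallskip
\noindent\textbf{The multicut is large.}
A maximum free set consists of the twins of a free set $A$ of tuples. We must show that $\mu(A)\le\frac12$. Draw $v_0$ from $\mu$, and resample the positions given by Lemma~\ref{lem:scan} to obtain $v_1,\dots,v_J$. The $k$ columns evolve independently. So, except with probability at most $2^{-k}$, the sequence visits both $S_i$ and $T_i$ for some $i$.

Consecutive tuples in the sequence need not be adjacent. We claim, however, that $v_{t-1}$ and $v_t$ lie in two different components of $A$ with probability at most $8/q$. Condition on their entries outside position $j_t$. Their entries in position $j_t$ are then independent, and each has its vertex $\omega$ uniform in the same copy of $H_3$.

Color the components of $A$ red and blue in any way. Let $\Omega$ be the set of $\omega$ that occur in position $j_t$ of some red tuple with the given other entries, and define $\Omega'$ likewise for blue. An edge from $\Omega$ to $\Omega'$ would make a red tuple adjacent to a blue one, so there is none. By Lemma~\ref{lem:H}, the probability that $v_{t-1}$ is red and $v_t$ is blue is at most $2/q$. Under a uniformly random coloring, a given ordered pair of distinct components is colored (red, blue) with probability $\frac14$. Averaging over colorings proves the claim.

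No component of $A$ meets both $S_i$ and $T_i$. Hence Lemma~\ref{lem:stay} gives
\[
\mu(A)^{J+1}\le\Pr[v_0,\dots,v_J\in A]\le2^{-k}+\frac{8J}q\le2^{1-k}\le2^{-(J+1)},
\]
and so $\mu(A)\le\frac12$. Finally, $(m+2)/4\ge\frac14\sqrt{k/32}\ge\sqrt k/23$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:H}]
Let $(a_1,B_1),\dots,(a_j,B_j)$ be a clique. Each $B_i$ contains every $a_{i'}$ except $a_i$. So $\F_q^{m+2}=a_1\oplus\dots\oplus a_j\oplus W$, where $W=\bigcap_iB_i$, and in particular $j\le m+2$. The common neighbors of the clique are the vertices $(a,B)$ with $a\subseteq W$ and $B\supseteq a_1\oplus\dots\oplus a_j$. When $j=m-1$, the map $(a,B)\mapsto(a,B\cap W)$ is an isomorphism onto $H_3$.

For the last claim we use the expander mixing argument. Let $\Pi$ be the point-line incidence matrix of the projective plane over $\F_q$, and let $r=q^2+q+1$. Its singular values are $q+1$, attained on constant vectors, and $\sqrt q$. Consider the matrix indexed by all $r^2$ point-line pairs whose entry at $((a,B),(a',B'))$ is $\Pi[a,B']\,\Pi[a',B]$. Up to a permutation of columns it is $\Pi\otimes\Pi^T$. So its singular value on constant vectors is $(q+1)^2$, and all others are at most $(q+1)\sqrt q$. Its restriction to the $rq^2$ non-incident pairs is the adjacency matrix of $H_3$. If there is no edge from $\Omega$ to $\Omega'$, then
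\[
(q+1)^2\,\frac{|\Omega||\Omega'|}{r^2}\le(q+1)\sqrt{q\,|\Omega||\Omega'|},
\qquad\text{so}\qquad
\frac{|\Omega||\Omega'|}{(rq^2)^2}\le\frac{r^2}{q^3(q+1)^2}\le\frac2q.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:scan}]
Since $\sum_{s=1}^ms^{-1/2}<2\sqrt m$, there is a rational distribution $\pi$ on $\{0,\dots,m\}$ with $\pi_s,\pi_{m-s}\ge1/(4\sqrt{ms})$ for all $1\le s\le m$. Let $\nu$ give each string with $s$ ones probability $\nu_s=\pi_s/\binom ms$.

First choose the positions independently and uniformly at random. The number of ones is then a birth-and-death chain, reversible with respect to $\pi$. It moves from $s$ to $s+1$ with probability $\theta_s=\frac{m-s}m\cdot\frac{\nu_{s+1}}{\nu_s+\nu_{s+1}}$. By the commute time identity~\cite{LP}, the expected time to go from $m$ to $0$ and back is
\[
\sum_{s=0}^{m-1}\frac1{\pi_s\theta_s}=\sum_{s=0}^{m-1}\left(\frac m{(m-s)\pi_s}+\frac m{(s+1)\pi_{s+1}}\right)\le8m^{3/2}\sum_{s=1}^ms^{-1/2}\le16m^2.
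\]
The expected time to reach $0$ is largest from $m$. So from any start, the expected time to visit both $0$ and $m$ is at most $16m^2$. By Markov's inequality, both are visited within $J$ steps with probability at least $\frac12$. Some fixed sequence of positions does at least as well as the average.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:stay}]
Assume $\mu(A)>0$. Let $f_t(v)$ be the conditional probability of $A$ under $\mu$, given the entries of $v$ outside position $j_t$. Run the same process with $\mu(\cdot\mid A)$ in place of $\mu$, and write $\E'$ for expectation in this second process. There, each $v_t$ has distribution $\mu(\cdot\mid A)$. Hence $\E'[1/f_t(v_{t-1})]=\mu(f_t>0)/\mu(A)\le1/\mu(A)$, and Jensen's inequality gives $\E'\ln f_t(v_{t-1})\ge\ln\mu(A)$. Comparing the probabilities of each trajectory in the two processes, and using Jensen's inequality again,
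\[
\Pr[v_0,\dots,v_J\in A]=\mu(A)\;\E'\prod_{t=1}^Jf_t(v_{t-1})\ge\mu(A)^{J+1}.
\]
\end{IEEEproof}

\section{Conclusions and Open Questions}

Linear codes compose under the strong product with no loss from their terminal sets. For multicuts, the amount that an instance is guaranteed to contribute to every product is exactly $b(N)$. The largest ratio $\mc(N)/b(N)$ over instances with $k$ pairs lies between $\Omega(\sqrt k)$ and $O(\sqrt{k\log k})$, and we do not know whether the logarithm is needed.

Two other questions remain. The program defining $\lambda(N)$ has size exponential in $k$. Does some relaxation of polynomial size achieve the guarantee of Theorem~\ref{thm:upper}? Also, our arguments for cuts use the symmetry of adjacency in $G$. What replaces $b(N)$ when both factors are arbitrary directed graphs?

\end{document}
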